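# High-Dimensional Model Averaging with Data-Ranked Candidate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional model averaging usually builds its candidates from a ranking computed on the same data, while its optimality theory treats them as fixed. We develop a theory that includes the ranking. The candidates are unpenalized nested fits, ordered by marginal scores and of size at most $n/\mathrm{polylog}\,p$. The benchmark $R^*$ is the excess risk of their best convex combination, with ranking and fits computed on the full sample. We allow smooth convex losses, misspecification, and dense coefficients with norm of order one. The covariates are well-conditioned and sub-Gaussian, and contain an independent Gaussian component. We prove that $J$-fold cross-validation, with re-ranking in every fold and an instability penalty, is asymptotically optimal when $\mathrm{polylog}\,p\ll J\ll nR^*/\mathrm{polylog}\,p$. Gaussian linear examples show that the risk can exceed $R^*$ by a power of $n$ in three other cases: ranking only once, re-ranking with a fixed number of folds, and re-ranking with polynomially more than $nR^*$ folds. The last case includes leave-one-out cross-validation.

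## 1 Introduction

Model averaging replaces the choice of one model by a weighted combination of several. Its standard justification is asymptotic optimality: to first order, the estimated weights predict as well as the best weights (Hansen, 2007; Hansen and Racine, 2012).

When the dimension $p$ exceeds the sample size $n$, the models cannot be listed exhaustively. The usual remedy is to rank the covariates and form candidates from the ranked list (Ando and Li, 2014, 2017; Zhang et al., 2020). Wan, Fang and Jiang (2025), WFJ below, extend this approach to general losses and penalized fits. They rank the covariates on the whole sample and then cross-validate the weights. Their optimality theorem, however, concerns non-random index sets, and it requires the approximation error to dominate the estimation error. It does not say whether the procedure is optimal once the ranking is accounted for.

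Selection outside the cross-validation loop is known to bias error estimates (Breiman and Spector, 1992; Ambroise and McLachlan, 2002). Repeating the selection in each fold gives oracle inequalities relative to fits on the *training* samples (van der Vaart et al., 2006). Passing to the full sample requires stability (Lecué and Mitchell, 2012), and subset selection is unstable (Breiman, 1996). Recent work on least squares averaging gives finite-sample bounds for fixed candidates (Peng, 2025), and studies how ordering and candidate construction affect oracle risks (G. Cui and Yang, 2026; B. Cui and Yang, 2026). We know of no result that gives optimality of cross-validated weights against the full-sample, data-ranked candidates.

Our contributions are as follows.

1. For unpenalized nested candidates ranked by marginal scores, we prove an oracle inequality with leading constant tending to one. It holds under Assumptions 1–3 below and needs neither sparsity nor consistent screening. The oracle risk may be as small as $\mathrm{polylog}(p)/n$ and may consist mostly of estimation error.
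2. We show by Gaussian linear examples that re-ranking is needed, and that both few folds and many folds can lose a power of $n$. Suppose $\log p=n^{o(1)}$ and $nR^*\approx n^a$. With $J\approx n^\theta$, our criterion is optimal for $0<\theta<a$. It can fail for fixed $J$ and for every $\theta>a$.
3. We show that small non-nested blocks of low-ranked covariates, of the kind used by WFJ, do not improve this oracle to first order.

The main difficulty is that the candidates really are unstable. A covariate with a large coefficient may have a small marginal score, and the oracle may cut the list immediately after it. We prove that every short interval of scores contains at most one covariate that matters. Each full-sample candidate can therefore be replaced by one whose fit is nearly the same in all folds.

Section 2 defines the method, Section 3 states the results, Section 4 discusses implementation, and Section 5 concludes. All proofs are in the Appendix.

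**Notation.** We assume $p\ge n$ and write $\ell=\log p$. The Euclidean norm is $\|\cdot\|$. For $S\subseteq[p]$, $\mathbb R^S$ is the space of vectors supported on $S$, and $b_S$ is the coordinate projection of $b$ onto it. Positive constants $c,C$ depend only on the constants in the assumptions and may change from line to line.

## 2 Model Averaging with Ranked Covariates

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$, with $X\in\mathbb R^p$. Let $L(y,\mu)$ be a loss, with derivatives $L',L''$ in $\mu$. Define
$$\mathcal R(b)=E\{L(Y,X^\top b)-L(Y,0)\},\qquad \beta=\arg\min_b\mathcal R(b),\qquad \mathcal E(b)=\mathcal R(b)-\mathcal R(\beta).$$
No model for $Y$ given $X$ is assumed.

### 2.1 Preparation of Candidate Models

The vector of marginal scores is
$$T=\frac1n\sum_{i=1}^nL'(Y_i,0)X_i.$$
Under squared loss, $-T_j$ is the sample cross-moment of $Y$ and covariate $j$. Let $\mathcal A_k$ contain the $k$ indices with largest $|T_j|$, with ties broken by index. For $0\le k\le K$, where $K\ge1$, let $\hat\beta_{(k)}$ minimize the empirical loss over $\mathbb R^{\mathcal A_k}$. Set it to zero if there is no minimizer.

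Put $\hat B=(\hat\beta_{(0)},\dots,\hat\beta_{(K)})$. For $w$ in the simplex $\mathcal W$, define
$$R(w)=\mathcal E(\hat Bw),\qquad R^*=\min_{w\in\mathcal W}R(w).$$
Both quantities are random. The oracle may use the data and the true distribution.

### 2.2 Model Averaging Estimation

Split the sample into $J\ge2$ folds $\mathcal I_1,\dots,\mathcal I_J$ of size $n/J$. A superscript $[-m]$ means that a quantity, **including the ranking**, is recomputed without fold $m$. The value $m=0$ denotes the full sample. Let
$$CV(w)=\sum_{m=1}^J\sum_{i\in\mathcal I_m}L(Y_i,X_i^\top\hat B^{[-m]}w),\qquad D(w)=\frac1J\sum_{m=1}^J\|\hat B^{[-m]}w-\hat Bw\|^2 .$$
For $\Lambda\ge0$, choose
$$\hat w\in\arg\min_{w\in\mathcal W}\{CV(w)/n+\Lambda D(w)\}.\tag{1}$$
The estimator is $\hat B\hat w$. The penalty $D$ resembles the estimation stability statistic of Lim and Yu (2016). We also consider the fold average $\bar\beta=J^{-1}\sum_{m=1}^J\hat B^{[-m]}\hat w$, in the spirit of Lecué and Mitchell (2012).

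For comparison, let $\hat w^{\rm once}$ minimize $CV$ when each training fit uses the full-sample set $\mathcal A_k$. This is the customary order of operations.

## 3 Theoretical Results

**Assumption 1.** Uniformly in $y$, the function $L''(y,\cdot)$ is bounded, Lipschitz, and bounded below by a positive constant on each bounded interval.

**Assumption 2.** The sub-Gaussian norms of $X$ and $L'(Y,0)$ are at most $C$, and $EXX^\top\succeq cI$. The minimizer $\beta$ exists, $c\le\|\beta\|\le C$, and $EL'(Y,X^\top\beta)^2\ge c$.

**Assumption 3.** Let $\Pi$ be the orthogonal projection onto $\beta^\perp$. For a constant $\varsigma>0$, we have $X=X^\circ+\varsigma\Pi G$, where $G\sim N(0,I_p)$ is independent of $(X^\circ,Y)$.

Assumption 1 covers squared and logistic loss. Assumption 3 holds for arbitrary covariates observed with independent $N(0,\varsigma^2I)$ noise. It also holds when $X\sim N(0,\Sigma)$ and $Y$ depends on $X$ only through $X^\top\beta$. In that case the residual of $X$ on $X^\top\beta$ is Gaussian, is independent of $(X^\top\beta,Y)$, and has covariance at least $\lambda_{\min}(\Sigma)\Pi$. Linear and logistic regression with any well-conditioned Gaussian design are therefore included.

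### 3.1 Upper Bound

For $\delta\in(0,1)$, put
$$\alpha=\ell^3\{(\delta^2J)^{-1/8}+(K/n)^{1/2}\},\qquad \vartheta=\ell^4(J/n)^{1/2}.$$

**Theorem 1.** Under Assumptions 1–3, there are constants $c,C$ such that, if $\alpha\le c$, the following hold with probability at least $1-\delta-C/p$.

(i) If $\Lambda\ge1$, then
$$R(\hat w)\le\{1+C(\Lambda^{-1/2}+\Lambda\alpha^2)\}R^*+C\Lambda\vartheta^2 .$$

(ii) If $\Lambda=0$, then $\mathcal E(\bar\beta)\le R^*+C(\alpha R^*+\vartheta\sqrt{R^*}+\vartheta^2)$.

### 3.2 Asymptotic Optimality

Letting $\delta\to0$ slowly gives the next result.

**Corollary 1.** Suppose that Assumptions 1–3 hold, $\Lambda=\ell$, and
$$K\ell^7/n\to0,\qquad J/\ell^{28}\to\infty,\qquad J\ell^9/(nR^*)\to0\ \text{ in probability}.$$
Then $R(\hat w)/R^*\to1$ in probability.

The benchmark uses every model size, so it is at least as strong as one based on groups of consecutive ranks. It also absorbs a non-nested part.

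**Proposition 1.** Let $p_0\le K$. Enlarge the candidate list by any number of unpenalized fits, each using at most $d_2$ covariates, all outside $\mathcal A_{p_0}$. Let $R^{**}$ be the oracle risk of the enlarged list. Under the conditions of Corollary 1, if $d_2\ell^5/p_0\to0$, then $R^{**}/R^*\to1$ in probability.

### 3.3 Lower Bounds

Here a *Gaussian example* is a sequence of Gaussian linear models that satisfies Assumptions 1–3, with squared loss, $p=2n$, two nonzero coefficients and $K=\lfloor n^\kappa\rfloor$.

**Theorem 2 (ranking once).** Let $0<a<\kappa<1$. There is a Gaussian example with $R^*=n^{a-1+o_p(1)}$ such that, for every sequence $2\le J\le n$,
$$R(\hat w^{\rm once})/R^*\ge n^{\kappa-a-o_p(1)}.$$

The risk is thus as large as that of the largest candidate, up to a factor $n^{o(1)}$.

**Theorem 3 (re-ranking with too few or too many folds).** Let $0<a<1$ and $0\le\Lambda\le\ell$. In each case below, there are $\kappa<1$ and a Gaussian example with $R^*=n^{a-1+o_p(1)}$ for which the stated bound holds.

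(i) If $J=o(\ell/\log\ell)$, then $R(\hat w)/R^*\ge p^{(1-a-o_p(1))/J}$, which diverges in probability.

(ii) If $J=n^{\theta+o(1)}$ with $a<\theta\le1$, and $\epsilon_0>0$ is fixed, then with probability tending to one,
$$R(\hat w)/R^*\ge n^{(\theta-a)/2-\epsilon_0}.$$

For fixed candidates, a fixed number of folds is known to cost a constant factor (Arlot, 2008). Part (i) shows that ranking can make this cost polynomial.

Both parts use a covariate whose marginal association nearly cancels, a familiar difficulty for screening (Fan and Lv, 2008). In part (ii), its coefficient and its marginal covariance have opposite signs. At the rank of this covariate, a training sample includes it essentially when the held-out fold favors it. Cross-validation is then too optimistic at that rank, although no fit uses held-out data.

## 4 Practical Implementation

The method requires $J+1$ rankings and $(J+1)K$ nested fits. Criterion (1) is smooth and convex on the simplex, so the accelerated algorithm of WFJ applies. The choice $\Lambda=\ell$, $J\asymp\ell^{29}$ satisfies the conditions on $J$ whenever $nR^*/\ell^{38}\to\infty$, and needs no knowledge of $R^*$. These powers are not optimized and are not finite-sample recommendations. We report no numerical experiments.

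## 5 Concluding Remark

Asymptotic optimality survives marginal ranking, provided that the ranking is cross-validated with an intermediate number of folds. Several questions remain.

- Our conditions on $J$ are sharp in the exponent of $n$, but not in the power of $\log p$.
- The lower bounds concern the stated criteria, not all weighting rules.
- For $\Lambda=0$, we prove optimality of the fold average but not of the refit.
- Penalized candidates, Lasso-based rankings and sample-standardized scores are not covered. In particular, Theorem 2 is not a statement about the penalized algorithm used in the simulations of WFJ.

## Appendix

Appendix A states the lemmas. Appendices B, C and D prove the theorems, the proposition and the lemmas.

"With high probability" (w.h.p.) means with probability at least $1-Cp^{-A}$, where $A$ can be made any fixed number by enlarging the constants. Union bounds over polynomially many events are therefore harmless.

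We use standard Chernoff and Gaussian tail bounds, and Bernstein's inequality in the following form (Vershynin, 2018). An average of $N$ independent centered variables with sub-exponential norm at most one exceeds $C(\sqrt{x/N}+x/N)$ in absolute value with probability at most $2e^{-x}$.

## A Some Useful Lemmas

Throughout, Assumptions 1–3 hold and $K\ell^6\le cn$ for a small $c$. Define
$$g=\frac1n\sum_iL'(Y_i,X_i^\top\beta)X_i,\qquad \bar T=ET=\nabla\mathcal R(0),\qquad F_h(b)=\mathcal R(b)+h^\top b,$$
$$\rho(S)=\|\beta_{S^c}\|+\sqrt{(|S|+1)\ell/n},\qquad A_m(w)=\sum_kw_k\rho(\mathcal A_k^{[-m]}),\qquad R_m(w)=\mathcal E(\hat B^{[-m]}w).$$
Write $A=A_0$ and $\gamma_k=\sum_{l\ge k}w_l$. Lemmas 2–4 also hold for every training sample, since its size lies in $[n/2,n]$.

**Lemma 1.** There are constants $c_0$ and $M\ge\|\beta\|$ with the following properties. If $\|h_S\|\le c_0$, then $F_h$ has a unique minimizer $b_S(h)$ over $\mathbb R^S$, and its norm is at most $M$. For such $h,h'$, and for $\|b\|,\|b'\|\le M+1$:

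(a) If $b\in\mathbb R^S$, then $\|b-b_S(h)\|\le C\|\nabla F_h(b)_S\|$. Also $\|b_S(h)-\beta\|\le C(\|\beta_{S^c}\|+\|h_S\|)$.

(b) $\|b_S(h)-b_S(h')\|\le C\|(h-h')_S\|$, and $-\langle b_S(h)-b_S(h'),h-h'\rangle\ge c\|(h-h')_S\|^2$.

(c) If $b\in\mathbb R^S$, then $c\|\nabla F_h(b)_S\|^2\le F_h(b)-F_h(b_S(h))\le C\|b-b_S(h)\|^2$.

(d) $\mathcal E(b)\asymp\|b-\beta\|^2$, and $\mathcal E(b')\le\mathcal E(b)+C\sqrt{\mathcal E(b)}\|b'-b\|+C\|b'-b\|^2$.

(e) $H=\nabla^2\mathcal R(\beta)$ satisfies $cI\preceq H\preceq CI$ and $\|\nabla\mathcal R(b)-H(b-\beta)\|\le C\|b-\beta\|^2$.

**Lemma 2.** W.h.p., $\|g\|_\infty+\|T-\bar T\|_\infty\le C\sqrt{\ell/n}$. Moreover, w.h.p., for all $|S|\le K$ the empirical loss has a minimizer over $\mathbb R^S$, and every minimizer $\hat b_S$ satisfies
$$\|\hat b_S-b_S(g)\|\le C\sqrt{K\ell/n}\,\rho(S),\qquad \|\hat b_S-\beta\|\le C\rho(S).$$

**Lemma 3.** Let $\mathcal G$ be generated by $(X_i^\circ,Y_i)_{i\le n}$. There are independent $\xi,\xi'\sim N(0,I_p)$, independent of $\mathcal G$, such that
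$$T=T^\circ+a_1\Pi\xi/\sqrt n,\qquad g=g^\circ+(a_2\Pi\xi+a_3\Pi\xi')/\sqrt n.$$
Here $T^\circ,g^\circ,a_1,a_2,a_3$ are $\mathcal G$-measurable. W.h.p., $a_1,a_3\in[c,C]$ and $|a_2|\le C$. Also $\|\bar T\|\le C$ and $|\bar T^\top\beta|\ge c$.

**Lemma 4 (nested fits cannot cancel).** W.h.p., for all $w\in\mathcal W$,
$$A(w)\le C\ell^{5/2}\big(\|\hat Bw-\beta\|+\ell^3/\sqrt n\big).$$

**Lemma 5.** Let $\|U'-U\|_\infty\le\eta$ and $k=\#\{j:U_j\ge u\}$. The index set of the $k$ largest entries of $U'$ contains $\{j:U_j\ge u+2\eta\}$ and is contained in $\{j:U_j\ge u-2\eta\}$.

**Lemma 6 (stable replacement).** Suppose $\alpha\le c$ and $J\le n/\ell$. With probability at least $1-\delta-C/p$, for every $k\le K$ there is $k'\le K$ such that
$$\max_{0\le m\le J}\|\hat\beta^{[-m]}_{(k')}-\hat\beta_{(k)}\|\le C\alpha\ell^{-5/2}\rho(\mathcal A_k)+C\ell/\sqrt n.$$

**Lemma 7.** Let $\bar R=J^{-1}\sum_{m=1}^JR_m$. W.h.p., for all $w\in\mathcal W$,
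$$\Big|\frac{CV(w)}n-\frac1n\sum_iL(Y_i,X_i^\top\beta)-\bar R(w)\Big|\le C\vartheta\big(\sqrt{\bar R(w)}+\vartheta\big).$$

## B Proof of Theorems

### B.1 Proof of Theorem 1

All fits are bounded by Lemma 2, so the claims are trivial if $J>n/\ell$. Otherwise, let $w^\circ$ attain $R^*$. Obtain $w'$ by moving the weight of each $k$ to the index $k'$ of Lemma 6. With $d=\alpha\sqrt{R^*}+\vartheta$, Lemmas 4 and 6 give
$$\max_{0\le m\le J}\|\hat B^{[-m]}w'-\hat Bw^\circ\|\le Cd.$$
Hence $D(w')\le Cd^2$. By Lemma 1(d), $\bar R(w')\le R^*+Cd\sqrt{R^*}+Cd^2$.

By (1) and Lemma 7, every $w\in\mathcal W$ satisfies
$$\bar R(\hat w)+\Lambda D(\hat w)\le\bar R(w)+\Lambda D(w)+C\vartheta\big(\sqrt{\bar R(\hat w)}+\sqrt{\bar R(w)}+\vartheta\big).\tag{2}$$
Take $w=w'$. This first gives $\bar R(\hat w)\le C\{R^*+(1+\Lambda)d^2\}$. Substituting back,
$$\bar R(\hat w)+\Lambda D(\hat w)\le R^*+Cd\sqrt{R^*}+C(1+\Lambda)d^2.\tag{3}$$
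Convexity gives $\mathcal E(\bar\beta)\le\bar R(\hat w)$, which proves (ii).

For $\Lambda\ge1$, average Lemma 1(d) over the folds:
$$R(\hat w)\le\bar R(\hat w)+C\sqrt{\bar R(\hat w)D(\hat w)}+CD(\hat w)\le(1+C\Lambda^{-1/2})\{\bar R(\hat w)+\Lambda D(\hat w)\}.$$
Now (3) and $d\sqrt{R^*}\le R^*/\Lambda+\Lambda d^2$ prove (i). ∎

### B.2 The Gaussian Examples

Let $L(y,\mu)=(y-\mu)^2/2$. The covariates $x_1,\dots,x_p$ are standard normal. They are independent except that $\mathrm{Corr}(x_1,x_2)=\varrho$. Let
$$Y=\omega x_1-qx_2+\varepsilon,\qquad \varrho=\frac{q+\lambda}{\omega},\qquad \lambda=\sqrt{2(1-\kappa_0)(1+\omega^2-q^2)\ell/n}.$$
Here $\varepsilon\sim N(0,1)$ is independent of $X$, $\omega>0$ is a small constant, $0<q\le\omega/4$, and $0<\kappa_0<\kappa<1$. Then $\mathrm{Cov}(x_2,Y)=\lambda$ and $v:=\mathrm{Var}\,Y=1+\omega^2-q^2-2q\lambda$. Assumptions 1–3 hold for large $n$.

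In B.2–B.4, statements hold with probability tending to one, and $o(1)$ includes $o_p(1)$. Write $\mathbf X,\mathbf x_j,\mathbf y,\boldsymbol\varepsilon$ for the design matrix, its columns, the responses and the errors. Subscripts $m$ and $-m$ restrict rows to fold $m$ and to its complement. Let $e_k$ be the vertex of $\mathcal W$ for model $k$.

**Ranks.** Covariate 1 is first in every ranking. Let $k_m$ be the rank of covariate 2 in ranking $m$. Given $(\mathbf y,\mathbf x_1,\mathbf x_2)$,
$$k_m-2\sim\mathrm{Bin}\{p-2,\,2\bar\Phi(|Z_m|)\},\qquad Z_m=\mathbf x_{2,-m}^\top\mathbf y_{-m}/\|\mathbf y_{-m}\|,\tag{4}$$
where $\bar\Phi$ is the normal upper tail. Regress $\mathbf x_2$ on $\mathbf y$, and let $u_m$ be $\mathbf y_{-m}/\|\mathbf y_{-m}\|$ padded with zeros. Then
$$Z_m=(\lambda/v)\|\mathbf y_{-m}\|+\sqrt{1-\lambda^2/v}\;\boldsymbol\zeta^\top u_m,\tag{5}$$
with $\boldsymbol\zeta\sim N(0,I_n)$ independent of $\mathbf y$. Thus $Z_0=\sqrt{2(1-\kappa_0)\ell}+O_p(1)$ and $k_0=n^{\kappa_0+o(1)}$.

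**Risks.** Lemmas 2 and 4 give
$$R^*\le C\min\{q^2+\ell/n,\ k_0\ell/n\},\qquad R(w)\ge c\ell^{-5}A(w)^2-C\ell^6/n.\tag{6}$$
Every $\rho(\mathcal A_k)^2$ is at least $\min(q^2,k_0\ell/n)$. Each choice below has $\min(q^2,n^{\kappa_0-1})=n^{a-1}$, so $R^*=n^{a-1+o(1)}$.

**The criterion.** Put $z^{(m)}=\mathbf X_m^\top\boldsymbol\varepsilon_m/n$, $z=\sum_{m\ge1}z^{(m)}$, and
$$N_k=\sum_{m=1}^Jz^{(m)\top}(\hat\beta_{(k)}^{[-m]}-\beta).$$
With or without re-ranking,
$$\frac{CV(w)}n-\frac{\|\boldsymbol\varepsilon\|^2}{2n}=-\sum_kw_kN_k+\frac1{2n}\sum_{m=1}^J\|\mathbf X_m(\hat B^{[-m]}w-\beta)\|^2.\tag{7}$$
Gaussian tail bounds given $\boldsymbol\varepsilon$ show that, for all $j$,
$$z_j^2+\sum_m(z_j^{(m)})^2\le C\ell/n,\qquad \max_m|z_j^{(m)}|\le C\ell/\sqrt{nJ}.\tag{8}$$

### B.3 Proof of Theorem 2

Take $q=\omega/4$ and $\kappa_0=a$. In this proof the training fits use $\mathcal A_k$. By a net argument and a union bound, every Gram matrix on at most $K$ columns has eigenvalues in $[cn,Cn]$, in the full sample and in every training sample.

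Fix $k$. Put $S=\mathcal A_k$ and $\mathbf r=\mathbf y-\mathbf X\hat\beta_{(k)}$. Let $\mathbf M$ be block diagonal with blocks $\mathbf X_{m,S}\mathbf X_{m,S}^\top$. The normal equations give
$$\hat\beta_{(k)}^{[-m]}-\hat\beta_{(k)}=-(\mathbf X_{-m,S}^\top\mathbf X_{-m,S})^{-1}\mathbf X_{m,S}^\top\mathbf r_m.$$
Consequently,
$$\sum_m\|\hat\beta_{(k)}^{[-m]}-\hat\beta_{(k)}\|^2\le C\mathbf r^\top\mathbf M\mathbf r/n^2,\qquad 2CV(e_k)\le\|\mathbf r\|^2+C\mathbf r^\top\mathbf M\mathbf r/n.\tag{9}$$

The law of $(\mathbf X,\mathbf y)$ is invariant under left rotations, and the ranking depends only on its Gram matrix. Given this Gram matrix and $\mathbf X_S$, the vector $\mathbf r$ is therefore uniform on a sphere in the orthogonal complement of the columns of $\mathbf X_S$. We have $\|\mathbf r\|^2\le Cn$ and $\mathrm{tr}\,\mathbf M\le Cnk$. Markov's inequality gives $\mathbf r^\top\mathbf M\mathbf r=O_p(nK)$ for $k=K$. The spherical tail bound, applied to each eigenvector of $\mathbf M$, gives $\mathbf r^\top\mathbf M\mathbf r\le Cnk\ell$ for all $k$.

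Every $j\in\mathcal A_K$ has $|T_j|\ge c_\kappa\sqrt{\ell/n}$, where $c_\kappa$ depends only on $\kappa$. For $j\ge3$, we have $|T_j+z_j|=|\mathbf x_j^\top\mathbf X\beta|/n\le C\omega\sqrt{\ell/n}$ with an absolute constant $C$. For small $\omega$, it follows that $\|z_{\mathcal A_K}\|^2\ge cK\ell/n$. Since $1,2\in\mathcal A_K$, the residual of model $K$ satisfies $\|\mathbf r\|^2\le\|\boldsymbol\varepsilon\|^2-cK\ell$. By (7), (9) and $CV(\hat w^{\rm once})\le CV(e_K)$,
$$\sum_k\hat w^{\rm once}_kN_k\ge cK\ell/n.$$

On the other hand, $\hat\beta_{(k)}-\beta$ has at most $k+2$ nonzero entries. By (8), (9) and Cauchy–Schwarz,
$$N_k\le|z^\top(\hat\beta_{(k)}-\beta)|+Ck\ell/n\le C\sqrt{K\ell/n}\,\rho(\mathcal A_k).$$
Thus $A(\hat w^{\rm once})\ge c\sqrt{K\ell/n}$, and (6) completes the proof. ∎

### B.4 Proof of Theorem 3

**(i)** Take $q=\omega/4$, $\kappa_0=a$ and $(1+a)/2<\kappa<1$. In (5), $\|u_m-u_0\|^2\le C/J$. Uniformly in $m\ge1$, therefore,
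$$Z_0-Z_m=\sqrt{2(1-a)\ell}\,\big(1-\sqrt{1-1/J}\big)+O_p\big(\sqrt{(\log J)/J}\big).$$
Since $J\log J=o(\ell)$, this gives $Z_0^2-Z_m^2=\{2(1-a)+o(1)\}\ell/J$. The binomial variables in (4) have polynomially large means, so they are within a factor of two of those means. Hence
$$k_m/k_0=p^{(1-a+o(1))/J},\qquad \max_mk_m\le K.$$

Every model of size $K$ thus contains both signals, so $\bar R(e_K)+D(e_K)\le CK\ell/n$. By (2), some $m\ge1$ has $R_m(\hat w)\le n^{\kappa-1+o(1)}$. Lemma 4 then gives
$$q\sum_{k<k_m}\hat w_k\le A_m(\hat w)\to0.$$
At least half of the weight lies on sizes $k\ge k_m$, so $A(\hat w)^2\ge k_m\ell/(4n)$. By (6), $R(\hat w)/R^*\ge c\ell^{-5}k_m/k_0$. Finally, $\log\ell=o(\ell/J)$.

**(ii)** Take $q=n^{(a-1)/2}$ and
$$\max\{a,\ \theta/2,\ (a+\theta)/2-\epsilon_0\}<\kappa_0<\kappa<(a+\theta)/2.$$
Put $\Gamma=q\sqrt{J/n}$, which exceeds $K/n$ by a power of $n$. Let $n_1=n/J$, $s_j=\mathbf x_j^\top\mathbf y$ and $s_j^{m}=\mathbf x_{j,-m}^\top\mathbf y_{-m}$. For all $j\ge2$ and all $m$, we have $|s_j^m-s_j|\le\eta:=C\ell\sqrt{n_1}$.

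*Step 1: few covariates change status.* Given $\mathbf y$, the $s_j$ with $j\ge3$ are independent $N(0,\|\mathbf y\|^2)$. Define $u_*$ by $p\bar\Phi(u_*/\|\mathbf y\|)=K$. The $K$-th largest $|s_j|$ exceeds $u_*$. On $[u_*-2\eta,\infty)$, the density of $|s_j|$ is at most $Cp^{-1}K\sqrt{\ell/n}$.

By Chernoff's bound on a grid, each interval of length $4\eta$ in this range contains at most $n^{o(1)}K/\sqrt J$ scores. By Lemma 5, for each $k\le K$, all but this many covariates belong to every $\mathcal A_k^{[-m]}$ or to none. The same count bounds $|k_m-k_0|$. Since $\kappa-\theta/2<\kappa_0$, we have $k_*:=\min_mk_m\ge k_0/2$.

*Step 2: the status of covariate 2 at rank $k_0$.* Condition on $(\mathbf y,\mathbf x_1,\mathbf x_2)$, and note that $s_2\asymp\sqrt{n\ell}$. For a small constant $x>0$, consider
$$\#\{j\ge3:|s_j^m|\ge s_2\pm x\sqrt{n_1}\}-\#\{j\ge3:|s_j|\ge s_2\}.$$
Since $\|\mathbf y_{-m}\|/\|\mathbf y\|=1-O(\ell/J)$, the two standardized thresholds differ by $\pm(1+o(1))x/\sqrt{vJ}$. The mean of the displayed difference is therefore $\mp n^{\kappa_0+o(1)}/\sqrt J$.

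Except with probability $p^{-10}$, a summand vanishes unless $|s_j|$ is within $2\eta$ of $s_2$. So the variance is at most $n^{\kappa_0+o(1)}/\sqrt J$. Because $\kappa_0>\theta/2$, Bernstein's inequality for bounded variables shows that all these differences have the signs of their means. With $U_m=(s_2-s_2^m)/\sqrt{n_1}$, we obtain
$$U_m\le-x\ \Rightarrow\ 2\in\mathcal A_{k_0}^{[-m]},\qquad U_m>x\ \Rightarrow\ 2\notin\mathcal A_{k_0}^{[-m]}.\tag{10}$$

*Step 3: expansion of $N_k$.* Let $k\ge1$, $S=\mathcal A_k^{[-m]}$ and $z^{-m}=(z-z^{(m)})J/(J-1)$. By Lemma 2,
$$\hat\beta_{(k)}^{[-m]}-\beta=q(-\varrho,1,0,\dots,0)^\top1\{2\notin S\}+\Sigma_{SS}^{-1}z_S^{-m}+r_k^m,\qquad \|r_k^m\|\le CK\ell/n.$$
The remainder $r_k^m$ is independent of fold $m$. Its total contribution to $N_k$ is at most $n^{o(1)}\sqrt{J/n}\,K/n$.

Consider the middle term coordinate by coordinate. By (8), a covariate $j\ge3$ that is selected in every fold contributes $\sum_mz_j^{(m)}z_j^{-m}=O(\ell/n)$. Covariates 1 and 2, and those that change status, contribute at most $n^{o(1)}\sqrt J/n$ each. By Step 1, uniformly in $1\le k\le K$,
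$$N_k=\frac\Gamma J\sum_{m=1}^JV_m1\{2\notin\mathcal A_k^{[-m]}\}+o(\Gamma),\qquad V_m=\frac{(\mathbf x_{2,m}-\varrho\mathbf x_{1,m})^\top\boldsymbol\varepsilon_m}{\sqrt{n_1}}.$$

The pairs $(U_m,V_m)$ are independent and identically distributed, with bounded fourth moments, and $EV_m=0$. The law of large numbers gives $|N_k|\le C\Gamma$ for all $k\ge1$, and $N_k=o(\Gamma)$ for $1\le k<k_*$. Also $|N_0|\le C\sqrt{\ell/n}$.

By (10),
$$V_m1\{2\notin\mathcal A_{k_0}^{[-m]}\}\ge U_m^+-x-|U_m-V_m|.$$
The variable $U_m$ has nonnegative mean and variance at least one, so $EU_m^+$ is at least an absolute positive constant. Moreover, $E|U_m-V_m|\le C\omega+o(1)$ with $C$ absolute. For small $x$ and $\omega$, it follows that $N_{k_0}\ge c\Gamma$.

*Step 4: conclusion.* At $w=e_{k_0}$, the last term of (7) and the penalty are at most $n^{o(1)}K/n=o(\Gamma)$. This follows from Lemma 2 and Gaussian tail bounds for the held-out rows, uniformly in $k$. Optimality of $\hat w$ now gives $\sum_k\hat w_kN_k\ge c\Gamma$.

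Hence either $\sum_{k\ge k_*}\hat w_k\ge c$, or $\hat w_0\ge cq\sqrt{J/\ell}$. In both cases $A(\hat w)^2\ge n^{\kappa_0-1-o(1)}$. Apply (6). ∎

## C Proof of Proposition 1

Since $\|\bar T\|\le C$ and $\ell/n\le1/p_0$, Lemma 2 gives $|\bar T_j|\le C/\sqrt{p_0}$ for all $j\notin\mathcal A_{p_0}$. Apply Lemma 1(a) with $b=0$, and Lemma 2 with $d_2$ in place of $K$. Every added fit then has norm at most $C\sqrt{d_2/p_0}=o(\ell^{-5/2})$.

Let $b^+$ be the oracle combination for the enlarged list. Move all weight on the added fits to the empty model, and call the resulting vector $w$. Since $w_0\|\beta\|\le A(w)$, Lemma 4 gives
$$\|\hat Bw-b^+\|\le o(1)\big(\|\hat Bw-\beta\|+\ell^3/\sqrt n\big).$$
By the triangle inequality and $R^{**}\le R^*$, the left side is $o_p(\sqrt{R^*})$. Lemma 1(d) yields $R^*\le R(w)\le R^{**}+o_p(R^*)$. ∎

## D Proof of Lemmas

### D.1 Proof of Lemma 1

The Hessian $\nabla^2\mathcal R(b)=EL''(Y,X^\top b)XX^\top$ is bounded and Lipschitz in operator norm. For a unit vector $u$, restrict the expectation to $|X^\top b|\le t$. This gives
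$$u^\top\nabla^2\mathcal R(b)u\ge c_t\{c-CP(|X^\top b|>t)^{1/2}\}.$$
So $\mathcal R$ is strongly convex on every fixed ball.

By convexity, $\mathcal E(b)\ge c_1\|b-\beta\|$ when $\|b-\beta\|\ge1$. With $c_0=c_1/2$, the set $\{b\in\mathbb R^S:F_h(b)\le F_h(0)\}$ lies in a fixed ball. This gives existence, uniqueness and $M$.

Claims (a)–(e) follow from smoothness, strong convexity on that ball, and $\nabla F_h(b_S(h))_S=0$. For the second claim in (a), take $b=\beta_S$. ∎

### D.2 Proof of Lemma 2

The sup-norm bounds follow from Bernstein's inequality. Let $\mathcal L$ be the average empirical loss, and put $Q(b)=\nabla\mathcal L(b)-\nabla F_g(b)$. For a unit vector $u$, the quantity $u^\top Q(b)$ is a centered average of variables with sub-exponential norm at most $C\|b-\beta\|$.

Take a union bound over $S$, over a $1/2$-net of unit vectors in $\mathbb R^S$, and over a $p^{-3}$-net of the ball of radius $M+1$ in $\mathbb R^S$. There are at most $e^{CK\ell}$ choices. W.h.p., $Q$ is $Cp\ell$-Lipschitz. Hence, throughout these balls,
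$$\|Q(b)_S\|\le C\sqrt{K\ell/n}\,(\|b-\beta\|+n^{-1/2}).$$
For $b\in\mathbb R^S$ with $\|b-b_S(g)\|=r\le1$, it follows that
$$\langle\nabla\mathcal L(b),b-b_S(g)\rangle\ge cr^2-Cr\sqrt{K\ell/n}\,\{r+\rho(S)\}.$$
This is positive when $r$ is a large multiple of $\sqrt{K\ell/n}\,\rho(S)$. By convexity, a minimizer exists and all minimizers lie within that radius. Lemma 1(a) gives the last bound. ∎

### D.3 Proof of Lemma 3

Smoothness and strong convexity give $\|\bar T\|\le C$ and $-\bar T^\top\beta\ge c\|\beta\|^2$.

Put $\psi_0=L'(Y,0)$ and $\psi_1=L'(Y,X^\top\beta)$. Both are functions of $(X^\circ,Y)$, because $\Pi\beta=0$. For $f=x\psi_0+y\psi_1$, we have $E(fX^\top\beta)=x\bar T^\top\beta$. Thus $|x|\le C\|f\|_{L_2}$. Since $E\psi_1^2\ge c$, also $|y|\le C\|f\|_{L_2}$. The second-moment matrix of $(\psi_0,\psi_1)$ therefore has eigenvalues in $[c,C]$. W.h.p., so does its empirical version.

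Apply Gram–Schmidt to the two sample vectors, obtaining orthonormal $u,u'\in\mathbb R^n$. Then $\xi=\sum_iu_iG_i$ and $\xi'=\sum_iu_i'G_i$ give the representation. ∎

### D.4 Proof of Lemma 4

Put $e=\|\hat Bw-\beta\|$ and $\nu=n^{-1/2}\vee\max_k\gamma_k\sqrt{k/n}$. Grouping $k$ dyadically gives
$$\sum_kw_k\sqrt{(k+1)\ell/n}\le C\ell^{3/2}\nu.$$

*Step 1: approximation errors.* Let $\theta_k=\|\beta_{\mathcal A_k^c}\|$, $d_k=b_{\mathcal A_k}(0)-\beta$ and $e_0=\|\sum_kw_kd_k\|$. Lemmas 1(b) and 2 give
$$e_0\le e+C\ell^{3/2}\nu+C\sqrt{K\ell/n}\,A(w).$$
Let $P_k$ be the $H$-orthogonal projection onto $\mathbb R^{\mathcal A_k}$, and put $v_k=P_k\beta-\beta$. Then $\|v_k\|\asymp\theta_k$ and $d_k=v_k+P_kd_k$. The first-order condition and Lemma 1(e) give $\|P_kd_k\|\le C\theta_k^2$.

By nestedness, $\langle d_l,v_k\rangle_H=\|v_k\|_H^2$ for $l\le k$, and $\langle d_l,v_k\rangle_H\ge-C\theta_l^2\theta_k$ for $l>k$. Hence
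$$\theta_k\sum_{l\le k}w_l\le Ce_0+C\sum_{l>k}w_l\theta_l^2.\tag{11}$$
Let $f_i$ be the sum of $w_k\theta_k$ over those $k$ with $\theta_k/\|\beta\|\in(2^{-i-1},2^{-i}]$. Put $s_i=e_0+\sum_{i'\ge i}2^{-i'}f_{i'}$. Applying (11) at the last index of group $i$ gives $f_i\le Cs_{i+1}$. So $s_i\le(1+C2^{-i})s_{i+1}$.

The product of these factors is bounded, and $s_i=e_0$ for large $i$. Therefore $f_i\le Ce_0$ for all $i$. Groups with $2^{-i}\le n^{-1/2}$ contribute at most $Cn^{-1/2}$ in total, so $\sum_kw_k\theta_k\le C\ell e_0+Cn^{-1/2}$. Absorbing the small multiple of $A(w)$, we get
$$A(w)\le C\ell^{5/2}(e+\nu).\tag{12}$$

*Step 2: estimation errors.* Condition on $(\mathcal G,\xi)$, which fixes the ranking. Define $g'$ by replacing $\Pi\xi'$ with $\xi'$ in Lemma 3. W.h.p., $\|g'-g\|\le C\sqrt{\ell/n}$.

Fix $k\ge C_1\ell^6$. Put $z=a_3\xi'_{\mathcal A_k}/\sqrt n$ and $h=g'-z$. These two vectors are conditionally independent. W.h.p., for all such $k$ and all $l\le K$,
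$$\|h\|_\infty\le C\sqrt{\ell/n},\qquad \|z\|^2\asymp k/n,\qquad |\langle b_{\mathcal A_l}(h)-\beta,z\rangle|\le C\sqrt{\ell/n}\,\rho(\mathcal A_l).$$
Lemma 1(b) gives $-\langle b_{\mathcal A_l}(g')-b_{\mathcal A_l}(h),z\rangle\ge c\|z\|^21\{l\ge k\}$. Sum with weights $w_l$, divide by $\|z\|$, and use Lemma 2:
$$\gamma_k\sqrt{k/n}\le Ce+C\sqrt{\ell/n}+C\big(\sqrt{K\ell/n}+\sqrt{\ell/k}\big)A(w).$$
For $k<C_1\ell^6$, the left side is at most $\sqrt{C_1}\,\ell^3/\sqrt n$. For large $C_1$, the coefficient of $A(w)$ is a small multiple of $\ell^{-5/2}$. Substitution in (12) proves the lemma. ∎

### D.5 Proof of Lemma 5

If $U_j\ge u+2\eta$, then $U_j'>U_i'$ for all $p-k$ indices with $U_i<u$. If $U_j<u-2\eta$, then $U_j'<U_i'$ for all $k$ indices with $U_i\ge u$. ∎

### D.6 Proof of Lemma 6

*Step 1: conditionally independent scores.* Let $\zeta\sim N(0,1)$ be independent of everything else. Put $T^+=T+\zeta\bar T/\sqrt n$ and $U_j=|T_j^+|$.

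The vector $(J-1)(T^{[-m]}-T)$ is the difference between $T$ and the score computed on fold $m$. The same identity holds for $g$. Since $J\le n/\ell$, Bernstein's inequality gives w.h.p., for $0\le m\le J$,
$$\|(1+\zeta/\sqrt n)T^{[-m]}-T^+\|_\infty\vee\|g^{[-m]}-g\|_\infty\le\eta:=C\sqrt{\ell/(nJ)}.\tag{13}$$
Rescaling does not change a ranking. So Lemma 5 applies to $U$ and each of the $J+1$ rankings.

Work on the event of Lemma 3. Given $(\mathcal G,\xi')$, the vector $\sqrt nT^+$ is Gaussian with covariance $a_1^2\Pi+\bar T\bar T^\top$. This matrix is at least $c_1^2I$, because $\|\bar T\|\le C$ and $|\bar T^\top\beta|\ge c$. After enlarging the probability space, we can write
$$T^+=\tilde T+\sigma Z,\qquad \sigma=c_1/\sqrt n,$$
where $Z\sim N(0,I_p)$ is independent of $(\mathcal G,\xi',\tilde T)$. In Steps 2 and 3, we condition on $(\mathcal G,\xi',\tilde T)$.

Let $\tilde g$ be the vector
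$$g^\circ+a_3\Pi\xi'/\sqrt n+(a_2/a_1)(T^+-T^\circ),$$
with each coordinate clipped at $\pm C\sqrt{\ell/n}$. Conditionally, $\tilde g_j$ depends only on $Z_j$. W.h.p., the clipping is inactive and
$$\|\tilde g-g\|\le C\sqrt{\ell/n}.\tag{14}$$
Write $b_S=b_S(\tilde g)$ and $F=F_{\tilde g}$. For $|S|\le K$ and $j\notin S$, define the importance of adding $j$ to $S$ as
$$x_j(S)=\frac{\{\nabla_j\mathcal R(b_S)\}^2+\beta_j^2}{\rho(S)^2}.$$
It depends on $Z$ only through $Z_S$. By Lemma 1(a), $\sum_{j\notin S}x_j(S)\le C$ always.

*Step 2: short intervals of scores.* For grid points $t\in\eta\mathbb Z$ with $t\ge\sigma$, let
$$S_t=\{j:U_j\ge t\},\qquad \Delta_t=\big\{j:\ t-13\eta\le U_j<t,\ \ \big||\tilde T_j|-t\big|\le C_2\sigma\sqrt\ell\big\}.$$
W.h.p., the second restriction in $\Delta_t$ is redundant for all $t$.

On $[0,\infty)$, the density of $U_j$ is within a factor of two of the $N(|\tilde T_j|,\sigma^2)$ density. If $j$ meets the second restriction, this density varies by a bounded factor on $[t-\sigma/\sqrt\ell,\ t+\sigma/\sqrt\ell]$. Therefore
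$$P(j\in\Delta_t)\le\epsilon\min\{P(U_j<t),P(U_j\ge t)\},\qquad \epsilon=C\ell/\sqrt J.\tag{15}$$
Only polynomially many $\Delta_t$ can be nonempty. Chernoff's bounds give, w.h.p.,
$$|\Delta_t|\le C\epsilon|S_t|+C\ell\quad\text{for all }t.\tag{16}$$
Also $P(U_j\ge\sigma)>0.3$, so w.h.p. the $K$-th largest $U_j$ is at least $\sigma$.

*Step 3: each interval has at most one important covariate.* Sums over $t$ below are restricted to $|S_t|<K$. We first prove the deterministic bound
$$\sum_t\sum_{j\in\Delta_t}x_j(S_t)\le C\ell.\tag{17}$$
Split the grid into 13 subgrids of spacing $13\eta$. Along each subgrid, both $\|\beta_{S_t^c}\|^2+1/n$ and $|S_t|+1$ are monotone. Their dyadic orders divide the subgrid into at most $C\ell$ runs. On each run, $\rho(S_t)$ is comparable to a single number $\rho$.

If $t$ and $t'=t-13\eta$ lie in the same run, then $S_{t'}\supseteq S_t\cup\Delta_t$. Lemma 1(c) gives
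$$\rho^2\sum_{j\in\Delta_t}x_j(S_t)\le C\big\{F(b_{S_t})-F(b_{S_{t'}})+|\Delta_t|\ell/n+\|\beta_{\Delta_t}\|^2\big\}.$$
The right sides telescope. By Lemma 1(a) and (c), their sum over the run is at most $C\rho^2$. The last point of the run contributes at most $C$ to (17). This proves (17).

Next, writing $S=S_t$ and $\Delta=\Delta_t$, define
$$Q_t=\sum_{j\ne j'\in\Delta}x_j(S)\{x_{j'}(S)+x_{j'}(S\cup\{j\})\}+1\{|S|+|\Delta|>K\}\sum_{j\in\Delta}x_j(S).$$
Condition further on $S_t=S$ and on $Z_S$. The remaining coordinates are independent. By (15), each enters $\Delta$ with probability at most $\epsilon$. Integrating first over $Z_{j'}$ bounds the conditional mean of the first sum by $C\epsilon$ times that of $\sum_{j\in\Delta}x_j(S)$.

For the second sum, $j\in\Delta$ and $|S|+|\Delta|>K$ together imply $|S|+|\Delta\setminus\{j\}|\ge K$. Its conditional mean is therefore at most $C\epsilon P(|S|+|\Delta|\ge K\mid S,Z_S)$. At most 13 grid points satisfy $|S_t|<K\le|S_t|+|\Delta_t|$.

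Together with (17), these bounds give $E\sum_tQ_t\le C\epsilon\ell$. With probability at least $1-\delta$, then, every $Q_t$ is at most $\tau^2$, where
$$\tau=C\ell(\delta^2J)^{-1/4}\le1/8.$$

Call $t$ *light* if $s:=\sum_{j\in\Delta}x_j(S)\le2\tau$. Suppose $t$ is not light, and let $j^*$ maximize $x_j(S)$ over $\Delta$. The second sum in $Q_t$ forces $|S|+|\Delta|\le K$. The first gives $s\{s-x_{j^*}(S)\}\le\tau^2$, so $x_{j^*}(S)\ge\tau$. Consequently,
$$\sum_{j\in\Delta\setminus\{j^*\}}x_j(S)\le\tau,\qquad \sum_{j\in\Delta\setminus\{j^*\}}x_j(S\cup\{j^*\})\le\tau.\tag{18}$$

*Step 4: choice of $k'$.* For $k=0$, take $k'=0$. Otherwise let $u$ be the $k$-th largest $U_j$, and let $t$ be the grid point in $[u+6\eta,u+7\eta)$. Then $t\ge\sigma$ and $|S_t|<K$. Choose $k'$ and a base set $S^0$ as follows.

- If $t$ is light, take $k'=k$ and $S^0=S_t$.
- If $t$ is not light and $j^*\in\mathcal A_k$, take $k'=\#\{j:U_j\ge u-4\eta\}$ and $S^0=S_t\cup\{j^*\}$.
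- If $t$ is not light and $j^*\notin\mathcal A_k$, take $k'=\#\{j:U_j\ge u+4\eta\}$ and $S^0=S_t$.

In all cases $k'\le K$. Let $S'$ be $\mathcal A_k$ or any $\mathcal A_{k'}^{[-m]}$. Lemma 5 gives $S_t\subseteq S'\subseteq S_t\cup\Delta_t$. In the second case, $U_{j^*}\ge u-2\eta$, so every $S'$ contains $j^*$. In the third case, $U_{j^*}<u+2\eta$, so none does.

By lightness or (18), we have $S^0\subseteq S'$ and $\sum_{j\in S'\setminus S^0}x_j(S^0)\le2\tau\le1/4$. Taking $S'=\mathcal A_k$ shows that $\rho(S^0)\le2\rho(\mathcal A_k)$. By (16) and Lemma 1(a),
$$\rho(S')\le C\rho(\mathcal A_k)+C\ell/\sqrt n,\qquad \|b_{S'}-b_{S^0}\|\le C(\sqrt\tau+\sqrt\epsilon)\rho(\mathcal A_k)+C\ell/\sqrt n.$$
Finally, use (13), (14) and Lemmas 1(b) and 2. The empirical fit on $S'$, in any of the $J+1$ samples, differs from $b_{S'}$ by at most
$$C\big(\sqrt{K\ell/n}+J^{-1/2}\big)\rho(S')+C\sqrt{\ell/n}.$$
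Since $\sqrt\tau+\sqrt\epsilon+J^{-1/2}+\sqrt{K\ell/n}\le C\alpha\ell^{-5/2}$, the triangle inequality finishes the proof. ∎

### D.7 Proof of Lemma 7

Condition on the training sample for fold $m$, on the event of Lemma 2. The vectors
$$h_k=(\hat\beta_{(k)}^{[-m]}-\beta)/\rho(\mathcal A_k^{[-m]})$$
have bounded norm. Let $\Omega$ be the set of $(y,x)$ on which $|L'(y,x^\top\beta)|$ and all $|x^\top h_k|$ are at most $C\sqrt\ell$. W.h.p., every observation of fold $m$ lies in $\Omega$.

Fix $r\le C$ and consider all $w$ with $A_m(w)\le r$. Then $\hat B^{[-m]}w-\beta$ lies in $r\,\mathrm{conv}\{0,h_0,\dots,h_K\}$. On $\Omega$, the excess loss is a $C\sqrt\ell$-Lipschitz function of $x^\top(\hat B^{[-m]}w-\beta)$. It vanishes at zero and is bounded by $Cr\ell$.

Apply symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), and the maximal inequality over the $K+2$ vertices. The expected supremum of the centered, truncated fold average is at most $Cr\ell^{3/2}\sqrt{J/n}$. The bounded differences inequality gives the same bound w.h.p. By Cauchy–Schwarz, truncation changes each expectation by at most $CrP(\Omega^c)^{1/2}\le Cr/n$.

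Take a union bound over folds and over dyadic $r\in[\sqrt{\ell/n},C]$. For all $m$ and $w$, the average excess loss on fold $m$ is then within $C\ell^{3/2}\sqrt{J/n}\,A_m(w)$ of $R_m(w)$. By Lemma 4, this is at most $C\vartheta(\sqrt{R_m(w)}+\vartheta)$. Average over $m$ and apply Jensen's inequality. ∎
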